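# The number of point sensors required for static input-to-state stabilization of an ODE cascaded with a parabolic equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far one can reduce the measurements used by the controller of Bi, Zheng and Zhu for an ODE–parabolic cascade with Dirichlet–Robin boundary disturbances. Their static feedback reads the whole PDE profile. We consider static linear feedbacks, with arbitrary gains, that read the ODE state and the PDE state at $n$ freely chosen points other than the actuated end. For continuous coefficients and large $n$, we construct such a feedback that ensures input-to-state stability (ISS) in the sup-norm. Its decay rate is of order $n^2$, and its gain from the Dirichlet disturbance to the ODE state is exponentially small in $n$. For constant coefficients, we prove that neither order can be improved. We also prove in that case that a scalar ODE with a large unstable pole $a$ requires order $\sqrt a$ sensors, even if $a$ is the only unstable mode. The lower bound on the gain rests on an inequality for exponential sums without zeros in a sector. Finally, for the constant-coefficient reaction–diffusion equation with a Neumann end and no ODE, the problem is solved exactly. The least number of sensors equals the number of nonnegative open-loop eigenvalues, and the unique fastest feedback has binomial gains.

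## 1. Introduction

An ODE driven through a diffusion equation is a basic model of a plant with a distributed actuator, and backstepping has been the standard design tool for it since [10]. Recently, Bi, Zheng and Zhu [5] studied such a cascade under internal, in-domain, Robin and Dirichlet disturbances. They proved that a continuous static feedback

$$U(t)=\int_0^1k(y)u(y,t)\,dy+KX(t)\tag{1.1}$$

ensures ISS in the sup-norm, without sliding modes. Time-varying coefficients were subsequently treated in the $L^2$-norm in [6], again with full state feedback.

Point evaluations are bounded functionals on the state space of [5]. Replacing the integral in (1.1) by a finite sum therefore gives another continuous static feedback, and one that a finite sensor array can implement. This raises the question of how many terms the sum must have.

Backstepping controllers designed on coarse grids, which read only a few point values, were tested numerically in [3, 7]. Static feedback from finitely many nodal values is analyzed in [2], where the actuators are also distributed over the domain. The modal boundary feedback of [16] reaches the decay rate $\zeta$ with $O(\sqrt\zeta)$ Fourier coefficients, each of which involves the whole profile. One point sensor suffices if the controller contains an observer [9, 11]. To the best of our knowledge, the growth of the number of point sensors needed by a *static* controller with one boundary input has not been determined.

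In this paper, we optimize over all sensor positions and all gains. The main contributions are as follows.

1. For continuous coefficients and large $n$, we construct an $n$-sensor feedback with decay rate $n^2/648$. Its gain from the Dirichlet disturbance to the ODE state is $O(e^{-n/26})$ (Theorem 5.1).
2. For constant coefficients, every stabilizing $n$-sensor feedback has decay rate $O(n^2)$. Under a unit Dirichlet disturbance, it leaves a steady-state error of at least $e^{-C(n+1)}$. It can exist only if the real eigenvalues of the ODE are at most $O(n^2)$ (Theorem 5.2). All three bounds are sharp in order.
3. For $u_t=u_{zz}+bu$ with constant $b$, a Neumann end and no ODE, the best decay rate is exactly $\pi^2(n+\frac12)^2-b$, whenever this number is positive. The optimal feedback is unique and explicit (Theorem 6.1).

Our starting point is the classical zero count for exponential polynomials of Pólya and Szegő [15, Part III, Problem 206.2], which is also used in pole placement for delay equations [13]. Applied directly, this count does not bound the steady-state error, because the sensors may accumulate at the actuator on many different scales. Proposition 5.6 supplies the missing estimate. It is a sector counterpart of the bounds for sparse polynomials in [1, 8].

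Section 2 formulates the problem, Section 3 constructs the controller, and Section 4 proves well-posedness and a spectral criterion for ISS. Section 5 establishes the upper and lower bounds, Section 6 gives the exact solution, and Section 7 concludes.

**Notation.** Let $\mathcal X:=\mathbb R^N\times C([0,1])$, with $\|(X,u)\|:=|X|+\|u\|_\infty$. Square roots have nonnegative real part. Let $\Sigma:=\{\mu\in\mathbb C:\operatorname{Re}\mu\ge|\operatorname{Im}\mu|\}$. The letter $C$ denotes positive constants that may change from line to line, and $\asymp$ denotes two-sided bounds up to such constants. We use the Schwarz lemma in the following form: if $\phi$ is holomorphic and $|\operatorname{Im}\phi|\le M$ on a disk of radius $d$, then $|\phi'|\le4M/(\pi d)$ at its center.

## 2. Problem Formulation

We consider the system of [5]:

$$
\begin{aligned}
\dot X(t)&=AX(t)+Bu(0,t)+D(t),\\
u_t(z,t)&=u_{zz}(z,t)+b(z)u(z,t)+c(z)u(0,t)+f(z,t),\quad 0<z<1,\\
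u_z(0,t)&=qu(0,t)+d_0(t),\\
u(1,t)&=U(t)+d_1(t).
\end{aligned}\tag{2.1}
$$

Here $X(t)\in\mathbb R^N$, the pair $(A,B)$ is controllable, $q\ge0$, and $b,c\in C([0,1];\mathbb R)$. The value $N=0$ means that the ODE is absent. The disturbances are continuous. We write $Z:=(X,u)$ and

$$\|d\|_T:=\sup_{0<t<T}\big(|D(t)|+\|f(\cdot,t)\|_\infty+|d_0(t)|+|d_1(t)|\big).$$

An *$n$-sensor feedback* is a law

$$U(t)=KX(t)+\sum_{i=1}^nk_iu(z_i,t),\qquad K\in\mathbb R^{1\times N},\quad k_i\in\mathbb R,\quad z_i\in[0,1).\tag{2.2}$$

The point $z=1$ is excluded, since a sensor there would close an algebraic loop with the actuator.

**Definition 2.1.** The closed loop (2.1)–(2.2) is *ISS with rate $\zeta>0$* if there is $C_0$ such that, for all $Z(0)\in\mathcal X$ and all disturbances,

$$\|Z(T)\|\le C_0\big(e^{-\zeta T}\|Z(0)\|+\|d\|_T\big),\qquad T>0.\tag{2.3}$$

It is *ISS* if this holds for some $\zeta>0$. Its *Dirichlet gain* is the least $\gamma$ such that $\sup_t|X(t)|\le\gamma\sup_t|d_1(t)|$ whenever $Z(0)$, $D$, $f$ and $d_0$ vanish.

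Let $\zeta_n$ be the supremum of the rates, and $\gamma_n$ the infimum of the Dirichlet gains, over all $n$-sensor feedbacks that ensure ISS.

Let $\varphi(\cdot,s)$ be the solution of

$$\varphi''+b\varphi+c=s\varphi,\qquad\varphi(0,s)=1,\qquad\varphi'(0,s)=q.$$

Put $p(s):=\det(sI-A)$ and $\varrho(s):=K\operatorname{adj}(sI-A)B$. By controllability, $\varrho$ ranges over all real polynomials of degree less than $N$ as $K$ varies. The *characteristic function* of the closed loop is

$$F(s):=p(s)\Big(\varphi(1,s)-\sum_{i=1}^nk_i\varphi(z_i,s)\Big)-\varrho(s).\tag{2.4}$$

## 3. Controller Design

Put $R:=n/18$. Assume that $R\ge2$ and that all eigenvalues of $A$ have modulus at most $R^2$. In this section, constants depend only on $N,b,c,q$. We choose the target characteristic function

$$F_*(s):=(s+R^2)^N\cosh\sqrt{s+R^2}.$$

On the half-plane $\mathbb H:=\{\operatorname{Re}s\ge-R^2/2\}$, we have

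$$|s+R^2|\ge\max\{|s|,R^2/2\},\qquad\operatorname{Re}\sqrt{s+R^2}\ge\max\{\operatorname{Re}\sqrt s,R/\sqrt2\}.$$

Hence, on $\mathbb H$,

$$|F_*(s)|\ge\tfrac14|s+R^2|^N\max\big\{e^{\operatorname{Re}\sqrt s},e^{R/\sqrt2}\big\},\qquad|p(s)|\le3^N|s+R^2|^N.\tag{3.1}$$

The first proposition realizes $F_*$ by a feedback of the form (1.1) and estimates its kernel near the actuator.

**Proposition 3.1.**

(i) There is a bounded real Borel kernel $l$, depending only on $b,c,q$, such that $\varphi(\cdot,\mu^2)=\mathcal T[\cosh(\mu\,\cdot)]$ for all $\mu\in\mathbb C$, where

$$(\mathcal Tv)(z):=v(z)+\int_0^zl(z,y)v(y)\,dy.$$

(ii) There are $K\in\mathbb R^{1\times N}$ and a real $k\in L^1(0,1)$ such that

$$F_*(s)=p(s)\Big(\varphi(1,s)-\int_0^1k(z)\varphi(z,s)\,dz\Big)-\varrho(s)\tag{3.2}$$

and

$$\int_{1-d}^1|k(z)|\,dz\le CR^2\sqrt d\,e^{3R\sqrt d},\qquad0<d\le1.\tag{3.3}$$

The proof is given in Appendix A.

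To discretize the integral, we use the Richter–Tchakaloff theorem [4]. It states that, for a finite positive Borel measure on an interval and $M$ integrable real Borel functions, some positive measure with at most $M$ atoms in that interval gives the same $M$ integrals.

**Proposition 3.2.** There is $n_0=n_0(N,b,c,q)$ such that, for $n\ge n_0$, some $n$-sensor feedback satisfies $|F-F_*|\le\frac12|F_*|$ on $\mathbb H$.

*Proof.* **Step 1: Approximation on a geometric mesh.** Let $J:=\lceil6\log_2R\rceil$ and $\nu_j:=2^{-j}$. For $0\le j<J$, let

$$I_j:=[1-\nu_j,\,1-\nu_j/2),\qquad m_j:=\Big\lceil\log_2(2R^3)+\frac{7R\sqrt{\nu_j}}{2\ln2}\Big\rceil.$$

Let $V$ be the space of real functions on $I:=[0,1-\nu_J)$ that are polynomials of degree less than $m_j$ on each $I_j$. Since $7/(2\ln2)<5.05$ and $\sum_j\sqrt{\nu_j}<3.42$, for large $n$ we have

$$\dim V+1\le17.3R+C\ln^2R\le n.$$

Define $\omega:=R^{-3}e^{-3R\sqrt{\nu_j}}$ on $I_j$. This function is nondecreasing on $I$. By (3.3),

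$$\int_I\omega|k|\,dz+\int_{1-\nu_J}^1|k|\,dz\le\frac CR.\tag{3.4}$$

Let $s\in\mathbb H$ and $\mu=\sqrt s$, so that $|\operatorname{Im}\mu|\le\operatorname{Re}\mu+R$. The disk of radius $\nu_j/2$ about the midpoint of $I_j$ lies in the square $|\operatorname{Re}y|+|\operatorname{Im}y|\le1$. On this disk,

$$|\cosh\mu y|\le e^{\operatorname{Re}\mu+R\nu_j/2}.$$

The half-length of $I_j$ is $\nu_j/4$. Therefore the Taylor polynomial of degree $m_j-1$ approximates $\cosh\mu y$ on $I_j$ with error at most

$$2^{1-m_j}e^{\operatorname{Re}\mu+R\nu_j/2}\le\omega\,e^{\operatorname{Re}\mu}.$$

These polynomials define an element $v_s\in V+iV$. Since $\mathcal T$ is a Volterra operator with bounded kernel and $\omega$ is nondecreasing,

$$|\varphi(z,s)-(\mathcal Tv_s)(z)|\le C\omega(z)e^{\operatorname{Re}\mu},\qquad z\in I.\tag{3.5}$$

**Step 2: Selection of the sensors.** Apply the Richter–Tchakaloff theorem to the measure $|k|\,dz$ on $I$. As functions, take $\omega$ and $\operatorname{sgn}(k)\,\mathcal Tv$, where $v$ runs through a basis of $V$. Multiplying the resulting weights by $\operatorname{sgn}k$, we obtain at most $n$ points $z_i\in I$ and real gains $k_i$ such that

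$$\sum_ik_i(\mathcal Tv)(z_i)=\int_Ik\,\mathcal Tv\,dz\quad(v\in V),\qquad\sum_i|k_i|\omega(z_i)\le\int_I\omega|k|\,dz.$$

Take $K$ from Proposition 3.1. By (3.2), (3.4), (3.5) and the bound $|\varphi(z,s)|\le Ce^{\operatorname{Re}\mu}$,

$$|F(s)-F_*(s)|\le\frac CR|p(s)|e^{\operatorname{Re}\mu},\qquad s\in\mathbb H.$$

For large $R$, the claim follows from (3.1). ∎

## 4. Well-posedness Analysis

Solutions are understood in the mild sense, through the Green function of the heat equation. They are bounded near $t=0$ and continuous with values in $\mathcal X$ for $t>0$. No compatibility condition is imposed on the initial data.

**Theorem 4.1.** For every $n$-sensor feedback, the closed loop has a unique global solution. Moreover, for $\zeta>0$:

(i) if the closed loop is ISS with rate $\zeta$, then $F$ has no zero in $\operatorname{Re}s>-\zeta$;

(ii) if $F$ has no zero in $\operatorname{Re}s\ge-\zeta$, then the closed loop is ISS with rate $\zeta$.

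*Proof.* **Step 1: A damped system.** For $\lambda>0$, consider

$$v_t=v_{zz}-\lambda v+g,\qquad v_z(0,t)=qv(0,t)+g_0(t),\qquad v(1,t)=g_1(t).$$

The comparison principle gives

$$|v(z,t)|\le\|v(\cdot,0)\|_\infty+\frac{\sup|g|}{\lambda}+\frac{\coth\sqrt\lambda}{\sqrt\lambda}\sup|g_0|+\frac{\cosh\sqrt\lambda z}{\cosh\sqrt\lambda}\sup|g_1|.\tag{4.1}$$

Add the terms $-\lambda X$ and $-\lambda u$ to the two evolution equations of the closed loop. Regard $AX+Bu(0,\cdot)$, $bu+cu(0,\cdot)$ and $U$ as given inputs. This defines a fixed-point map.

At $z=z_i$, the last coefficient in (4.1) tends to zero as $\lambda\to\infty$. Choose first $\epsilon$ small and then $\lambda_0$ large. For $\lambda\ge\lambda_0$, the map is a contraction, uniformly in $T$, in the norm

$$\sup_{0<t<T}\Big(|X(t)|+\sum_i|u(z_i,t)|+\epsilon\|u(\cdot,t)\|_\infty\Big).$$

Multiplying a solution by an exponential in $t$ shifts $\lambda$. Hence the original closed loop has a unique global solution. For the same reason, the solution $Z_1$ of the damped system with $\lambda=\lambda_0+\zeta$ satisfies an estimate of the form (2.3).

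**Step 2: Eigenvalues.** A function $e^{st}(X,u)$ solves the undisturbed closed loop if and only if $u=u(0)\varphi(\cdot,s)$ and

$$\begin{pmatrix}sI-A&-B\\-K&\varphi(1,s)-\sum_ik_i\varphi(z_i,s)\end{pmatrix}\begin{pmatrix}X\\u(0)\end{pmatrix}=0.\tag{4.2}$$

The determinant of this matrix is $F(s)$. This proves (i).

**Step 3: Sufficiency.** Let $S(t)$ be the undisturbed closed-loop semigroup. Since $z_i<1$, the function $U$ is locally Hölder continuous for $t>0$, uniformly for bounded initial data. The boundary Hölder estimate for the heat equation then shows that $S(1)$ is compact.

The eigenspace of a nonzero eigenvalue of $S(1)$ is finite-dimensional and invariant under $S(t)$. It therefore contains a solution of the type in Step 2. Under the hypothesis of (ii), the spectral radius of $S(1)$ is thus less than $e^{-\zeta}$. Hence $\|S(t)\|\le Ce^{-\zeta't}$ for some $\zeta'>\zeta$. Duhamel's formula

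$$Z(t)=Z_1(t)+\lambda\int_0^tS(t-t')Z_1(t')\,dt'$$

now gives (2.3). ∎

## 5. Stability Assessment

In this section, we show what $n$ sensors can achieve and that, for constant coefficients, the resulting orders are optimal.

**Theorem 5.1.** Let $n\ge n_0(N,b,c,q)$, and let the eigenvalues of $A$ have modulus at most $(n/18)^2$. Then some $n$-sensor feedback ensures ISS with rate $n^2/648$. Its Dirichlet gain is at most $Ce^{-n/26}$, where $C$ depends only on $(A,B)$.

**Theorem 5.2.** Let $b$ and $c$ be constant, and put

$$m:=\max\big\{(2n+3)(2N+3),\ \lceil\sqrt{|b|}\,\rceil\big\}.$$

Suppose that an $n$-sensor feedback ensures ISS with rate $\zeta$. Then:

(i) $\zeta+b\le\pi^2(m+2)^2/4$.

(ii) Every real eigenvalue $a$ of $A$ satisfies $a\le Cm^2$, with an absolute constant $C$.

(iii) Let $N\ge1$, $d_1\equiv1$, and let the other disturbances vanish. Then $X(t)$ converges to a limit $X_\infty$ with $|X_\infty|\ge e^{-C(n+1)}$, where $C$ depends only on $A,B,b,c,q$.

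Together, the two theorems give the following result.

**Corollary 5.3.** Let $b$ and $c$ be constant.

(i) For each fixed plant with $N\ge1$, as $n\to\infty$,

$$\zeta_n\asymp n^2,\qquad\ln(1/\gamma_n)\asymp n.$$

(ii) For $N=1$, $A=a$ and $B\ne0$, the least number of sensors that ensures ISS is $\asymp\sqrt a$ as $a\to\infty$.

For $b=c=0$, the plant in (ii) has exactly one unstable eigenvalue. Thus the number of unstable modes does not control the number of sensors for a cascade.

*Proof of Theorem 5.1.* Take the feedback of Proposition 3.2. Since $F$ has no zero in $\mathbb H$, Theorem 4.1 gives ISS with rate $R^2/2=n^2/648$.

Taking Laplace transforms leads to (4.2) with right-hand side $(0,\hat d_1)^\top$. Hence the transfer function from $d_1$ to $X$ is $\operatorname{adj}(sI-A)B/F(s)$. By (3.1), its modulus on $\mathbb H$ is at most

$$\frac{Ce^{-R/\sqrt2}}{|s+R^2|}.$$

Apply the Paley–Wiener and Plancherel theorems in the half-plane $\operatorname{Re}s>-1$. The impulse response $h$ satisfies

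$$\|h\|_{L^1}\le\|e^th\|_{L^2}\le Ce^{-R/\sqrt2}\le Ce^{-n/26}.\qquad∎$$

### 5.1. Exponential polynomials without zeros in a sector

A *real exponential polynomial of order at most $m$* is an entire function $Q$, real on $\mathbb R$, such that $\Pi(d/d\mu)Q=0$ for a monic polynomial $\Pi$ of degree $m$ with real roots. These roots are its *exponents*.

By Rolle's theorem, a nonzero $Q$ of this kind has at most $m-1$ real zeros, counted with multiplicity. For complex $\omega$ and $h$, the function $x\mapsto\operatorname{Re}[\omega Q(x+h)]$ solves the same differential equation. The next lemma is the argument of Pólya and Szegő.

**Lemma 5.4.** If such a $Q$ has no zero on a horizontal segment, then $\arg Q$ changes by at most $\pi m$ between the ends of the segment.

*Proof.* Choose $\omega$ so that $\operatorname{Re}(\omega Q)$ does not vanish identically on the segment. A larger change of argument would give this function at least $m$ zeros. ∎

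The next proposition shows that, far enough inside a zero-free sector, the terms with small exponents are negligible. The choice of the cutting point follows the pattern of Turán-type inequalities; see [14].

**Proposition 5.5.** There is an absolute constant $C_1\ge50$ with the following property. Let $Q$ be a real exponential polynomial of order at most $m$ with exponents in $[-1,1]$. Suppose that the coefficient of $e^\mu$ in $Q$ is a monic polynomial and that $Q$ has no zero in $m+\Sigma$.

Then there is $z_*\in[\frac14,\frac12]$ such that the sum $Q_+$ of the terms of $Q$ with exponents greater than $z_*$ satisfies

$$|Q-Q_+|\le\tfrac12|Q|\quad\text{on }C_1m+\Sigma.$$

*Proof.* Let $g:=\log(e^{-\mu}Q)$ on $m+\Sigma$, taken real on the real axis. Along each horizontal line, $\operatorname{Im}g\to0$ as $\operatorname{Re}\mu\to\infty$. Lemma 5.4 therefore gives $|\operatorname{Im}g|\le\pi m$.

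Put $x_1:=50m$. The points of $x_1+\Sigma$ and of the disk $|\mu-x_1|\le m$ are at distance more than $32m$ from the boundary of $m+\Sigma$. By the Schwarz lemma, $|g'|\le1/8$ at these points. Integration and Cauchy's estimates give

$$|Q(x_1+t)|\ge|Q(x_1)|e^{0.8\operatorname{Re}t}\quad(t\in\Sigma),\qquad|Q^{(j)}(x_1)|\le e^{2m}|Q(x_1)|\quad(0\le j\le m).\tag{5.1}$$

By Chebyshev's bound for monic polynomials, there is $z_*\in[\frac14,\frac12]$ with $|\Pi(z_*)|\ge16^{-m}$. Let $\Gamma$ be the boundary of the rectangle

$$-2\le\operatorname{Re}z\le z_*,\qquad|\operatorname{Im}z|\le1/16.$$

Since the roots of $\Pi$ lie in $[-1,1]$, we have $|\Pi|\ge16^{-m}$ on $\Gamma$.

Write $\Pi(z)=\sum_j\Pi_jz^j$, so that $\sum_j|\Pi_j|\le2^m$. The Laplace transform of $t\mapsto Q(x_1+t)$ is $\mathcal N/\Pi$, where

$$\mathcal N(z):=\sum_{j=1}^m\Pi_j\sum_{i=0}^{j-1}z^{j-1-i}Q^{(i)}(x_1).$$

By (5.1), $|\mathcal N|\le C^m|Q(x_1)|$ on $\Gamma$. For $t\in\Sigma$, the residue theorem yields

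$$|(Q-Q_+)(x_1+t)|=\Big|\frac1{2\pi i}\oint_\Gamma\frac{\mathcal N(z)}{\Pi(z)}e^{zt}\,dz\Big|\le C^m|Q(x_1)|e^{0.6\operatorname{Re}t}.$$

Comparison with (5.1) proves the claim once $\operatorname{Re}t$ exceeds a sufficiently large absolute multiple of $m$. ∎

The following estimate is uniform in the exponents, which may be spread over arbitrarily many scales.

**Proposition 5.6.** There is an absolute constant $C_2$ with the following property. If

$$P(\mu)=1+\sum_{i=1}^na_ie^{-\eta_i\mu},\qquad a_i\in\mathbb R,\quad\eta_i>0,$$

has no zero in $\Sigma$, then $0<P(0)\le e^{C_2(n+1)}$.

The example $(1+ae^{-\mu})^n$ with $0<a<e^\pi$ shows that exponential growth in $n$ does occur. For integer exponents and a zero-free half-plane, the bound $2^n$ follows from [1].

*Proof.* Clearly $P>0$ on $[0,\infty)$. Let $g:=\log P$, taken real on this half-line. Both $g$ and $g'$ decay exponentially at infinity in $\Sigma$. We may assume that $L:=g(0)>0$.

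We will construct a real combination of translates of $P$ that changes sign at least a constant times $L$ times. Put $\delta(\mu):=\operatorname{Re}\mu-|\operatorname{Im}\mu|$.

**Step 1: Attach a region to each level.** For $\ell\in(0,L)$, let $\xi>0$ be the largest real solution of $g(\xi)=\ell$. Note that $\xi$ decreases strictly as $\ell$ increases.

As in the usual proof of Bloch's theorem, we maximize a weighted derivative. Let $\mu_*$ maximize

$$\delta(\mu)^2(\xi+\operatorname{Re}\mu)^{-3/2}|g'(\mu)|$$

over $\Sigma$. Define

$$r:=\delta(\mu_*)>0,\qquad Y:=\xi+\operatorname{Re}\mu_*\ge r,\qquad\beta:=r|g'(\mu_*)|.$$

Then, in the interior of $\Sigma$,

$$|g'(\mu)|\le\frac{\beta r}{\delta(\mu)^2}\Big(\frac{\xi+\operatorname{Re}\mu}{Y}\Big)^{3/2}.\tag{5.2}$$

Let

$$\mathcal D:=\{\mu:\delta(\mu)\ge r/4,\ \operatorname{Re}\mu\le2Y\},\qquad\mathcal S:=[\min\{\xi,r/4\},\,2Y].$$

On $\mathcal D$, (5.2) gives $|g'|\le6\beta r/\delta^2$. Integrating vertically to the real axis and then along it, we get $|g(\mu)-g(r)|\le48\beta$ on $\mathcal D$.

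If $\xi\ge r$, the same bound on $g'$ gives $|g(r)-\ell|\le6\beta$. If $\xi<r$, then (5.2) gives $|g'(x)|\le\beta r(2/Y)^{3/2}x^{-1/2}$ on $[\xi,r]$, so $|g-\ell|\le6\beta$ on this interval. In both cases,

$$|g-\ell|\le60\beta\quad\text{on }\mathcal D\cup\mathcal S.\tag{5.3}$$

**Step 2: Find a segment on which the argument turns.** When $\mu$ moves to the right from $\mu_*$, the logarithm of the weight increases at the rate

$$\frac2r-\frac3{2Y}\ge\frac1{2r}.$$

Maximality therefore implies $|g''(\mu_*)|\ge\beta/(2r^2)$. By the Schwarz lemma applied to $g'$, there is $\mu'$ with

$$|\mu'-\mu_*|\le r/8,\qquad|\operatorname{Im}g'(\mu')|\ge\frac{\beta}{21r}.$$

The disk $|\mu-\mu_*|\le r/2$ lies in $\mathcal D$, so $|g'|\le96\beta/r$ there. Hence $|g''|\le384\beta/r^2$ for $|\mu-\mu_*|\le r/4$. Thus, for an absolute $\epsilon_0\in(0,1/8)$, the function $\operatorname{Im}g'$ keeps its sign and has modulus at least $\beta/(42r)$ on $[\mu',\mu'+\epsilon_0r]$.

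Put $h:=\mu'-r/2$ and $I:=[r/2,\,r/2+\epsilon_0r]$. Then

$$\delta(h)\ge r/4,\qquad\operatorname{Re}h\le Y,\tag{5.4}$$

and $\arg P(x+h)$ changes by at least $\epsilon_0\beta/42$ as $x$ traverses $I$.

**Step 3: Select well-separated levels.** Attach to each level $\ell$ the open interval with center $\ell$ and radius $\rho:=240\beta+3$. Finitely many of these intervals cover $[L/4,3L/4]$. By the Vitali covering lemma, there is a disjoint subfamily, with centers $\ell_1>\dots>\ell_M$, such that

$$L/2\le6\sum_j\rho_j.\tag{5.5}$$

We attach the index $j$ to all objects associated with $\ell_j$. Disjointness gives

$$|\ell_i-\ell_j|\ge240(\beta_i+\beta_j)+6|i-j|,\qquad i\ne j.\tag{5.6}$$

By (5.3) and (5.6), the segments $\mathcal S_j$ are disjoint. They contain the increasing sequence $\xi_j$, so

$$2Y_i<r_j/4\qquad\text{for }i<j.$$

In particular, $I_1,\dots,I_M$ are disjoint and ordered from left to right.

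Let $x\in I_j$. By (5.4), we have $x+h_i\in\mathcal D_i$ if $i\ge j$, and $x+h_i\in\mathcal D_j$ if $i<j$. Define

$$P_i(x):=e^{-\ell_i/2}P(x+h_i).$$

It follows from (5.3) that, on $I_j$,

$$\ln\frac{|P_i|}{|P_j|}\le-\frac{|\ell_i-\ell_j|}2+120(\beta_i+\beta_j)\le-3|i-j|,\qquad i\ne j.$$

Consequently,

$$\sum_{i\ne j}|P_i|<|P_j|\quad\text{on }I_j.\tag{5.7}$$

**Step 4: Count sign changes.** Consider

$$\psi:=\sum_j\operatorname{Re}(\omega_jP_j),\qquad|\omega_j|=1.$$

By (5.7), $\psi$ has the sign of $\omega_jP_j$ at every point of $I_j$ where $\omega_jP_j$ is real.

Choose $\omega_j$ so that $\omega_jP_j$ is real at the left end of $I_j$. By Step 2, it then takes real values of alternating signs at $1+\lfloor\epsilon_0\beta_j/(42\pi)\rfloor$ successive points of $I_j$. Choosing the signs of $\omega_1,\omega_2,\dots$ in turn, we make the alternation continue from each interval to the next.

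On the other hand, $\psi$ is a real combination of $1,e^{-\eta_1x},\dots,e^{-\eta_nx}$. It therefore has at most $n$ real zeros, and

$$\sum_j\Big(1+\Big\lfloor\frac{\epsilon_0\beta_j}{42\pi}\Big\rfloor\Big)\le n+1.$$

Each summand is at least an absolute positive multiple of $\rho_j$. Together with (5.5), this gives $L\le C_2(n+1)$. ∎

### 5.2. Proof of Theorem 5.2

Put $s=b+\mu^2$. For constant coefficients,

$$2\mu^2\varphi(z,s)=(\mu^2+q\mu-c)e^{\mu z}+(\mu^2-q\mu-c)e^{-\mu z}+2c.$$

Define

$$\alpha(\mu):=(\mu^2+q\mu-c)\,p(b+\mu^2),\qquad E(\mu):=e^\mu-\sum_ik_ie^{z_i\mu}.$$

Then

$$Q(\mu):=2\mu^2F(b+\mu^2)=\alpha(\mu)E(\mu)+\alpha(-\mu)E(-\mu)+\alpha_0(\mu),\tag{5.8}$$

where $\alpha_0$ is a real polynomial of degree at most $2N$. Thus $Q$ is a real exponential polynomial of order at most $m$, with exponents in $[-1,1]$. By Theorem 4.1, $F$ has no zero in $\operatorname{Re}s>-\zeta$.

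**Proof of (i).** We may assume that $\zeta+b>0$. Let $0<y<\sqrt{\zeta+b}$. The even function $F(b+\mu^2)$ has no zero in the strip $|\operatorname{Im}\mu|\le y$. It is positive on $\mathbb R$ and asymptotic to $\frac12\mu^{2N}e^\mu$ as $\operatorname{Re}\mu\to+\infty$.

Along the line $\operatorname{Im}\mu=y$, its argument therefore runs from $-y$ to $y$. Along the same line, $\arg\mu^2$ decreases by $2\pi$. Lemma 5.4 gives $2y-2\pi\le\pi m$, which proves (i).

**Proof of (ii).** On $m+\Sigma$ we have $\operatorname{Re}\mu^2\ge m^2\ge|b|$, so $Q$ has no zero there. Apply Proposition 5.5 and put $x_2:=C_1m$. By (5.8),

$$Q_+(\mu)=\alpha(\mu)e^\mu P(\mu),\qquad P(\mu):=1-\sum_{z_i>z_*}k_ie^{-(1-z_i)\mu}.$$

Therefore,

$$0<|Q(\mu)|\le2|\alpha(\mu)e^\mu P(\mu)|\quad\text{on }x_2+\Sigma.\tag{5.9}$$

In particular, $p(b+\mu^2)\ne0$ for real $\mu\ge x_2$. Every real eigenvalue of $A$ is thus less than $b+x_2^2\le(1+C_1^2)m^2$.

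**Proof of (iii).** By (5.9), $P(x_2+\cdot)$ has no zero in $\Sigma$. Proposition 5.6 gives $|P(x_2)|\le e^{C_2(n+1)}$.

The entire function $F$ has order $1/2$, and all its zeros lie in $\operatorname{Re}s<0$. By Hadamard's factorization, $|F|$ is nondecreasing on $[0,\infty)$. Hence (5.9) yields

$$|F(0)|\le|F(b+x_2^2)|\le x_2^{-2}|\alpha(x_2)|\,e^{x_2}|P(x_2)|\le e^{C(n+1)}.$$

For $d_1\equiv1$, the closed loop has the equilibrium

$$X_\infty=\frac{\operatorname{adj}(-A)B}{F(0)},\qquad u_\infty=\frac{p(0)\varphi(\cdot,0)}{F(0)}.$$

Every solution converges to it, by (2.3) applied to the difference. Finally, $\operatorname{adj}(-A)B\ne0$, because controllability provides a gain for which $\varrho\equiv1$. This proves (iii). ∎

## 6. Exact Results for an Insulated Rod

In this section, let $N=0$, $q=0$ and $c\equiv0$, and let $b$ be constant. The open-loop eigenvalues are $-\sigma_0>-\sigma_1>\cdots$, where

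$$\sigma_j:=\pi^2\big(j+\tfrac12\big)^2-b.$$

**Theorem 6.1.** Every $n$-sensor feedback leaves a closed-loop eigenvalue with $\operatorname{Re}s\ge-\sigma_n$. Exactly one $n$-sensor feedback places all eigenvalues in $\operatorname{Re}s\le-\sigma_n$, namely

$$U(t)=-\sum_{j=1}^n\binom{2n+1}{j}\,u\Big(1-\frac{2j}{2n+1},\,t\Big).\tag{6.1}$$

Consequently, $n$ sensors can ensure ISS if and only if $n$ is at least the number of nonnegative open-loop eigenvalues. In that case, $\zeta_n=\sigma_n$.

*Proof.* Write

$$G(\mu):=F(b+\mu^2)=\cosh\mu-\sum_ik_i\cosh(z_i\mu),\qquad h:=\pi\big(n+\tfrac12\big).$$

For the feedback (6.1), the binomial theorem gives

$$G(\mu)=2^{2n}\cosh^{2n+1}\Big(\frac\mu{2n+1}\Big).\tag{6.2}$$

Its eigenvalues are real, and the largest is $b-h^2=-\sigma_n$.

Conversely, suppose that all eigenvalues lie in $\operatorname{Re}s\le-\sigma_n$. It suffices to show that (6.2) holds. We merge coinciding sensors and discard zero gains.

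The only possible zeros of $G$ in the strip $|\operatorname{Im}\mu|\le h$ are $\pm ih$. Let $M\ge0$ be their multiplicity. The function $G$ is real on both coordinate axes and is asymptotic to $e^\mu/2$ as $\operatorname{Re}\mu\to+\infty$. Take the branch of its argument that vanishes on the real axis. Then $\theta(x):=\arg G(x+ih)$ satisfies

$$\theta(0^+)=M\pi/2,\qquad\theta(+\infty)=h.$$

Since $\cos h=0$,

$$\psi(x):=\operatorname{Re}G(x+ih)=-\sum_ik_i\cos(z_ih)\cosh(z_ix).$$

This is an even real exponential polynomial of order at most $2n$. It vanishes at $0$ to order at least $2\lceil M/2\rceil$. For each integer $j$ with $\lceil M/2\rceil\le j<n$, it also has a positive zero at which $\theta=\pi(j+\frac12)$.

By evenness, $\psi$ has at least $2n$ real zeros, counted with multiplicity. Hence $\psi\equiv0$. This has two consequences.

- The function $\theta$ is constant, so $M=2n+1$.
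- We have $\cos(z_ih)=0$ for every $i$, so each $z_i$ is an odd multiple of $1/(2n+1)$.

Therefore $G$ is a polynomial of degree $2n+1$ in $\cosh(\mu/(2n+1))$, with leading coefficient $2^{2n}$. It vanishes to order $2n+1$ at $ih$, where $\cosh(\mu/(2n+1))$ has a simple zero. This is (6.2). The assertions about ISS follow from Theorem 4.1. ∎

The first optimal feedbacks are listed below. In each row, no static linear feedback with that many sensors ensures ISS outside the stated range of $b$.

| $n$ | Optimal feedback | Range of $b$ |
|---|---|---|
| 1 | $U=-3u(\frac13,t)$ | $b<9\pi^2/4\approx22.2$ |
| 2 | $U=-5u(\frac35,t)-10u(\frac15,t)$ | $b<25\pi^2/4\approx61.7$ |
| 3 | $U=-7u(\frac57,t)-21u(\frac37,t)-35u(\frac17,t)$ | $b<49\pi^2/4\approx120.9$ |

## 7. Conclusion

The distributed measurement in the controller of [5] can be replaced by finitely many point sensors, keeping both the static structure and ISS in the sup-norm. For constant coefficients, we determined the order of the best performance with $n$ sensors. The decay rate and the largest stabilizable scalar ODE pole are of order $n^2$, and the Dirichlet gain is $e^{-\Theta(n)}$. For the insulated rod, we found the exact optimum and its unique optimizer.

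Two questions remain open. The constants in the upper and lower bounds for the cascade do not match. Also, the lower bounds use the exponential structure of the constant-coefficient equation and are not proved for space-varying $b$ and $c$.

## Appendix A. Proof of Proposition 3.1

**Proof of (i).** This is the classical transformation operator [12], with the additional term $c$. We have

$$\varphi(z,\mu^2)=\cosh\mu z+q\frac{\sinh\mu z}\mu-\int_0^z\frac{\sinh\mu(z-\xi)}\mu\big(b(\xi)\varphi(\xi,\mu^2)+c(\xi)\big)\,d\xi.$$

Let $\chi_r:=\frac12\mathbf 1_{[-r,r]}$, so that $\int e^{\mu y}\chi_r(y)\,dy=\sinh(\mu r)/\mu$. With $\delta_z$ denoting the Dirac mass at $z$, consider the Volterra equation for measures

$$\vartheta_z=\tfrac12(\delta_z+\delta_{-z})+q\chi_z-\int_0^z\chi_{z-\xi}*\big(b(\xi)\vartheta_\xi+c(\xi)\delta_0\big)\,d\xi.$$

Successive approximations converge in total variation, uniformly in $z$. The limit $\vartheta_z$ is real, even and supported in $[-z,z]$. By uniqueness,

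$$\varphi(z,\mu^2)=\int e^{\mu y}\,d\vartheta_z(y).$$

Since $\|\chi_r\|_\infty\le\frac12$, the measure $\vartheta_z-\frac12(\delta_z+\delta_{-z})$ has a uniformly bounded density. We take $l(z,\cdot)$ to be twice this density.

**Proof of (ii).** Divide $F_*$ by $p$ to write $F_*=pG-\varrho$, where $G$ is real entire and $\deg\varrho<N$. This determines $K$. Put

$$H(\mu):=\frac{F_*(\mu^2)}{p(\mu^2)}-\cosh\mu,\qquad\text{so that}\qquad G(\mu^2)-\cosh\mu=H(\mu)+\frac{\varrho(\mu^2)}{p(\mu^2)}.$$

For $|\mu|\ge2R$,

$$\Big|\mu\sqrt{1+R^2/\mu^2}-\mu\Big|\le\frac{R^2}{|\mu|},\qquad\Big|\frac{(\mu^2+R^2)^N}{p(\mu^2)}-1\Big|\le\frac{CR^2}{|\mu|^2}.$$

It follows that

$$|H(\mu)|\le\frac{CR^2}{|\mu|}\,e^{|\operatorname{Re}\mu|+R^2/|\mu|},\qquad|\mu|\ge2R.\tag{A.1}$$

Thus the even entire function $G(\mu^2)-\cosh\mu$ has exponential type at most $1$ and is square integrable on $i\mathbb R$. By the Paley–Wiener theorem, there is a real even $\kappa\in L^2(-1,1)$ such that

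$$G(\mu^2)-\cosh\mu=\int_{-1}^1\kappa(y)e^{\mu y}\,dy.$$

Invert this formula on a line $\operatorname{Re}\mu=x\ge2R$. The strictly proper rational function $\varrho(\mu^2)/p(\mu^2)$ has all its poles to the left of this line, so it contributes nothing for $y>0$. Plancherel's theorem and (A.1) give

$$\int_0^1|\kappa(y)|^2e^{2xy}\,dy\le CR^4e^{2x+2R^2/x}.$$

Take $x=2R/\sqrt d$ and apply the Cauchy–Schwarz inequality. We obtain

$$\int_{1-d}^1|\kappa|\,dy\le CR^2\sqrt d\,e^{xd+R^2/x}\le CR^2\sqrt d\,e^{3R\sqrt d}.$$

Finally, let $k$ solve the Volterra equation

$$k(y)+\int_y^1l(z,y)k(z)\,dz=l(1,y)-2\kappa(y),\qquad0<y<1.$$

By (i) and Fubini's theorem, $\varphi(1,s)-\int_0^1k(z)\varphi(z,s)\,dz=G(s)$, which is (3.2). Gronwall's inequality gives

$$\int_{1-d}^1|k|\,dz\le C\Big(d+\int_{1-d}^1|\kappa|\,dy\Big),$$

and (3.3) follows. ∎
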